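# Exponential Penalization of Sweeping Processes: The Asymptotic Error along Trajectories with Contacts of Finite Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The numerical method of de Pinho et al. [3], extended by Nour and Zeidan [10, 11] and by Nour [9], replaces the normal cone in a controlled sweeping process by an exponential penalty with parameter $\gamma$. We ask where the penalized trajectory lies relative to the exact one. We assume piecewise smooth data, linearly independent active gradients, and a trajectory with finitely many contact events of finite order. The error is then $z(t)\ln\gamma/\gamma+O(\ln\ln\gamma/\gamma)$, where $z$ solves a polyhedral sweeping process whose jumps are given by a second sweeping process running in logarithmic time. The remainder is sharp, and $r$ constraints can produce $r$ iterated logarithms. For trajectories with only simple switches, impacts and lift-offs we also obtain the next term. This justifies a three-point extrapolation of such trajectories and, under further nondegeneracy assumptions, of optimal values.

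## 1 Introduction

We study the accuracy of a numerical method for the problem $(P)$ of minimizing $g(x(T))$ over measurable controls $u\colon[0,T]\to U\subset\mathbb R^m$, subject to

$$(D)\qquad \dot x(t)\in f(x(t),u(t))-N_{C(t)}(x(t))\ \text{ a.e.},\qquad x(0)=x_0 .$$

Here $N_{C(t)}$ is the Clarke normal cone to

$$C(t):=\{x\in\mathbb R^n:\psi_i(t,x)\le0,\ i=1,\dots,r\}.$$

The method replaces $(D)$ by

$$(D_\gamma)\qquad \dot x_\gamma=f(x_\gamma,u)-\sum_{i=1}^r\gamma e^{\gamma\psi_i(t,x_\gamma)}\nabla_x\psi_i(t,x_\gamma),$$

and minimizes over controls that are constant on $N$ equal subintervals. We call the resulting problem $(P^N_\gamma)$.

The inclusion $(D)$ goes back to Moreau [8]. The system $(D_\gamma)$ was introduced by de Pinho, Ferreira and Smirnov [2] to derive a maximum principle, and became a numerical method in [3], for a fixed smooth convex set. Nour and Zeidan removed convexity [10] and smoothness [11], and Nour [9] allowed the set to move. The convergence proof in [9, Section 5.2] rests on the estimate

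$$\sup_t\|x_\gamma(t)-x(t)\|=O\big((\ln\gamma/\gamma)^{1/2}\big),\tag{1}$$

which is uniform over all measurable controls.

A bound does not say where $x_\gamma$ lies, so it cannot be used to correct a computation. The first example of [9] shows that there is something to explain. With tolerance $10^{-5}$, the algorithm stops at $\gamma=2170$ with an error of $2.4\cdot10^{-3}$. The obvious balance of forces, $\psi\approx-\ln\gamma/\gamma$, predicts only $1.3\cdot10^{-3}$.

Our aim is to compute the error. Under hypotheses (H1)–(H4) below, which are stronger than those behind (1) and concern one trajectory, we identify the limit of $\gamma(x_\gamma-x)/\ln\gamma$. Any number of constraints may change status at the same instant, with different orders of contact, and strict complementarity is not required. For a narrower class of trajectories we find the term of order $1/\gamma$ as well. In the example just mentioned, the two terms reproduce the published value to within $1.4\cdot10^{-6}$ and predict the iteration at which the algorithm stops.

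Three earlier works are close in spirit. Cominetti and San Martín [1] expanded the exponential penalty path in linear programming, a static problem. Kristiansen [7], in studying the regularization of a planar fold by $\tanh$, analyzed the scalar equation that models a quadratic lift-off from one constraint, so the logarithmic correction in that model case is not new. Soudry et al. [12] showed that gradient descent on a sum of exponentials, for separable data, diverges logarithmically in the maximum margin direction, with iterated logarithms in degenerate cases. This corresponds to a corner at rest, and it suggested Example 4.3. We know of no earlier expansion of the error of $(D_\gamma)$, and of no earlier rule for the interaction of contacts of different orders.

Section 2 fixes the notation and hypotheses. Section 3 states the results and the extrapolation algorithm, and Section 4 gives three examples. The proofs occupy Section 5, and Section 6 lists some open questions.

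## 2 Basic Notations and Definitions–Hypotheses

### 2.1 Basic Notations and Definitions

We put $L:=\ln\gamma$. All estimates are for large $\gamma$, and $M,c,\eta$ denote positive constants independent of $\gamma$, which may change from line to line. We write $\tilde O(\varepsilon)$ for $O(\varepsilon L^c)$, and $a\asymp b$ if $a/b$ lies between two positive constants.

Fix a control $u$ and a solution $x$ of $(D)$. We call each index $i$ a *wall* and set

$$F(t,\cdot):=f(\cdot,u(t)),\quad a_i(t):=\nabla_x\psi_i(t,x(t)),\quad d_i(t):=-\psi_i(t,x(t)),$$

$$I(t):=\{i:d_i(t)=0\},\qquad w:=\gamma(x_\gamma-x).$$

The *depth* of a vector $z$ with respect to wall $i$ is $\theta_i(t,z):=-\langle a_i(t),z\rangle$.

We use the following standard fact [5, 8]. If $K(t)$ is nonempty, closed, convex and Lipschitz in $t$ for the Hausdorff distance, and $A(\cdot)$ is continuous, then $\dot z\in A(t)z+Q-N_{K(t)}(z)$ has a unique Lipschitz solution from each admissible initial point. This applies to polyhedra defined by smoothly varying, linearly independent constraints. Indeed, if all constraints are equalities along a smooth curve $q$, Gronwall's lemma bounds $\|z-q\|$ a priori, so we may intersect $K(t)$ with a large ball. By independence, the multipliers of the solution are bounded.

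### 2.2 Hypotheses

We fix a finite subset of $[0,T]$ containing $0$ and $T$. Its points are called *events*, and the open intervals between them are called *arcs*.

**H1:** For each arc $]t',t''[$, the functions $F$ and $\psi_i$ extend to $C^\infty$ functions on $[t',t'']\times\mathbb R^n$. The $\psi_i$ are continuous on $[0,T]\times\mathbb R^n$.

**H2:** For every $t$, the vectors $a_i(t)$, $i\in I(t)$, are linearly independent.

Consequently $\dot x=F(t,x)-\sum_i\xi_ia_i$ with unique multipliers $\xi_i\ge0$ satisfying $\xi_id_i=0$.

**H3:** Throughout each arc, each wall is *loaded* ($\xi_i>0$), *free* ($d_i>0$), or *idle* ($\xi_i=d_i=0$). Neither the multiplier of a loaded wall nor the gap $d_i$ of a free wall vanishes to infinite order at an end of the arc.

**H4:** $x_\gamma(0)=x_0+(z_0L+y_0)/\gamma$, where $\theta_i(0,z_0)\ge1$ for $i\in I(0)$.

Differentiating $d_i=0$ for the loaded walls expresses $\xi$ as a smooth function of $(t,x)$. Thus $x,\xi,d$ are smooth up to the ends of each arc. On each side of an event $t_*$, with $s:=|t-t_*|$, a wall $i\in I(t_*)$ that is not idle therefore satisfies

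$$\xi_i=p_ic_is^{p_i-1}(1+O(s))\ \text{ if loaded},\qquad d_i=c_is^{p_i}(1+O(s))\ \text{ if free},\tag{2}$$

with $c_i>0$ and an integer $p_i\ge1$, its *order* on that side. Idle walls are given the order $p_i:=\infty$.

**Remark 2.1.** For piecewise analytic data satisfying (H2), hypothesis (H3) holds after adding events, provided $I(t)$ changes only finitely often. The starting points prescribed in [9] have the form (H4).

## 3 Main Results–Extrapolation Algorithm

We first construct the leading coefficient $z$. On an arc, let

$$A(t):=D_xF(t,x(t))-\sum_i\xi_i(t)\nabla_x^2\psi_i(t,x(t)),$$

and consider

$$\dot z\in A(t)z-N_{K(t)}(z),\qquad K(t):=\{z:\ \theta_i=1\ (i\text{ loaded}),\ \ \theta_i\ge2\ (i\text{ idle})\}.\tag{3}$$

Now fix one side of an event $t_*$, and freeze $a_i$ and $\theta_i$ at $t_*$. For $0<\kappa\le1$ and $\sigma\ge0$, define a polyhedron $K(\kappa,\sigma)$ by imposing the following constraints for $i\in I(t_*)$.

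| Wall | Constraint |
|---|---|
| $p_i\kappa<1$, free | none |
| $p_i\kappa<1$, loaded | $\theta_i=1+(p_i-1)\kappa$ |
| $p_i\kappa=1$, free | $\theta_i\ge2-\kappa-c_i\sigma$ |
| $p_i\kappa=1$, loaded | $\theta_i\ge2-\kappa$ |
| $p_i\kappa>1$ | $\theta_i\ge2-\kappa$ |

Let $Q(\kappa)$ be the sum of $c_ia_i$ over the loaded walls with $p_i\kappa=1$. The numbers $1/p_i$ with $p_i<\infty$ are called *critical*. The *layer* is the sweeping process

$$Z'\in Q(\kappa)-N_{K(\kappa,\sigma)}(Z),\tag{4}$$

in which $\kappa$ and $\sigma$ move one at a time, at unit speed, as follows. Here $R$ is a large number.

- On the left of $t_*$, $\kappa$ increases from $0$ to $1$. At each critical value it halts while $\sigma$ decreases from $R$ to $0$.
- On the right of $t_*$, $\kappa$ decreases from $1$ to $0$. At each critical value it halts while $\sigma$ increases from $0$ to $R$.

We call the stages in which $\kappa$ moves *drifts*, and the others *pauses*. The constraints of a drift are extended to its endpoints by continuity. The parameter $\kappa$ is a logarithmic time: it corresponds to $|t-t_*|=\gamma^{-\kappa}$. Lemma 5.1 shows that the layers are well defined and that their outputs do not depend on $R$.

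To define $z$, put $z(0):=z_0$ and apply the right layer at $0$. Follow (3) along each arc. At each later event $t_*$, the left layer takes $z(t_*^-)$ to $z(t_*)$ and, if $t_*<T$, the right layer takes $z(t_*)$ to $z(t_*^+)$.

**Theorem 3.1.** *Assume (H1)–(H4). Then $\sup_t\|x_\gamma(t)-x(t)\|=O(\ln\gamma/\gamma)$ and, for every $t\in[0,T]$,*

$$x_\gamma(t)=x(t)+z(t)\frac{\ln\gamma}{\gamma}+O\Big(\frac{\ln\ln\gamma}{\gamma}\Big).$$

*The remainder is uniform on compact subsets of the arcs.*

For a single wall, the depth of $z$ is $1$ during sliding and after an abrupt release. It is $2-1/p$ after a tangential departure of order $p$. A grazing contact of order $p$ replaces $\theta$ by $\max\{\theta,2-1/p\}$, although the wall exerts no force on $x$.

We call $x$ *regular* if no wall is idle, the walls of $I(0)$ and $I(T)$ are loaded with order $1$ at $0$ and $T$ respectively, and every interior event $t_*$ has one of the following types.

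- *Switch:* all orders equal $1$, and every wall of $I(t_*)$ is loaded on the left.
- *Impact:* the data are smooth across $t_*$, all orders equal $1$, and exactly one wall of $I(t_*)$ is free on the left.
- *Lift-off of order $p\ge2$:* the data are smooth across $t_*$, and one wall $l$ is loaded on the left and free on the right, with order $p$ on both sides. The other walls of $I(t_*)$ are loaded with order $1$ on both sides.

A switch or an impact may release several walls.

**Theorem 3.2.** *Assume (H1)–(H4) and let $x$ be regular. Let $\bar p$ be the largest order of a lift-off, or $1$ if there is none. There is a function $y$ such that, for every $t\in\,]0,T]$ that is not an interior event,*

$$x_\gamma(t)=x(t)+\frac{z(t)\ln\gamma+y(t)}{\gamma}+\tilde O(\gamma^{-1-1/\bar p}).$$

*In particular, $x_\gamma(t)-4x_{2\gamma}(t)+4x_{4\gamma}(t)=x(t)+\tilde O(\gamma^{-1-1/\bar p})$.*

*On an arc with set of loaded walls $J$, we have $\dot y-Ay\in\operatorname{span}\{a_i:i\in J\}$ and $\langle a_i,y\rangle=\ln\xi_i$ for $i\in J$. At an event, the component of $y$ orthogonal to the active gradients is continuous. Just after a lift-off of order $p$,*

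$$\theta_l(z)=2-\frac1p,\qquad \theta_l(y)=\ln\Big(k\,\Gamma(1+\tfrac1p)\big[(kc_l^-)^{-1/p}+(c_l^+)^{-1/p}\big]\Big).\tag{5}$$

*Here $c_l^\mp$ are the left and right coefficients in (2), and $k$ is the squared distance from $a_l(t_*)$ to the span of the other active gradients.*

We turn to optimal values, with $N$ fixed. Let $f,g$ be smooth and $U$ compact. Write $\mathcal J(u)$ and $\mathcal J_\gamma(u)$ for the exact and penalized costs of $u\in U^N$, and $V$ and $V_\gamma$ for their minima. We assume that $(D)$ has a unique solution for each $u$ and that $\mathcal J_\gamma\to\mathcal J$ uniformly. Both hold in the setting of [9].

**Corollary 3.3.** *Suppose that the trajectory of every minimizer of $\mathcal J$ satisfies (H1)–(H4) and is regular, that its lift-offs have order $2$, and that none of its impacts or lift-offs occurs at a grid point.*

*(i) Then $\gamma(V_\gamma-V)/\ln\gamma$ converges to the minimum of $\langle\nabla g(x(T)),z(T)\rangle$ over the minimizers of $\mathcal J$.*

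*(ii) If moreover $\mathcal J(u)\ge V+\eta\|u-\bar u\|^{c}$ on $U^N$ for some $\bar u\in U^N$ and $\eta,c>0$, then there is $\varepsilon>0$ such that*

$$V_\gamma=V+\frac{\langle\nabla g(x(T)),z(T)\ln\gamma+y(T)\rangle}{\gamma}+O(\gamma^{-1-\varepsilon}),$$

*where $x,z,y$ correspond to $\bar u$.*

Under the assumptions of (ii), the following procedure returns $V$ with error $O(\gamma^{-1-\varepsilon})$. It needs no knowledge of the events.

> **Algorithm 1** (extrapolated penalty method).
> *Input:* $N$ and $\gamma$.
> 1. Solve $(P^N_\gamma)$, $(P^N_{2\gamma})$ and $(P^N_{4\gamma})$.
> 2. Return $V_\gamma-4V_{2\gamma}+4V_{4\gamma}$.

## 4 Examples

**Example 4.1.** The first example of [9] has $f=u\in[-1,1]$, $g(x)=-x$, $T=3$, $x_\gamma(0)=x_0=0$, and

$$\psi(t,x)=(x+1)\Big(x-\frac34-\frac{t^2}4\Big).$$

By scalar comparison, $u\equiv1$ is optimal for every $(P^N_\gamma)$. The corresponding exact trajectory has an impact at $t=1$ and a lift-off of order $2$ at $t=2$, where

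$$a=\tfrac{11}4,\qquad k=\tfrac{121}{16},\qquad kc^-=c^+=\tfrac{11}{16}.$$

After the lift-off $A=0$, so $z$ and $y$ are constant. Formula (5) gives

$$\min(P_\gamma^N)=-\frac{11}4+\frac{6\ln(11\gamma)+2\ln(\pi/16)}{11\gamma}+\tilde O(\gamma^{-3/2}).$$

At $\gamma=2170$ the explicit terms equal $-2.7476026$, and the value reported in [9] is $-2.7476013$.

The algorithm of [9] raises $\gamma$ by $10$ until the value changes by at most $10^{-5}$. Our explicit terms change by $1.002\cdot10^{-5}$ between $2150$ and $2160$, and by $0.993\cdot10^{-5}$ between $2160$ and $2170$. They therefore predict termination at $\gamma=2170$, as observed.

**Example 4.2.** At a corner, the depths are not determined wall by wall. Let $a_1,a_2\in\mathbb R^2$ be unit vectors with $\langle a_1,a_2\rangle=\mu\in\,]-1,1[$. Take $\psi_i=\langle a_i,x\rangle$, $f=u$, $x_0=0$, $T=2$ and $s=|t-1|$. For $t<1$ let $u=2sa_1+3s^2a_2$. For $t>1$ define $u$ by $\langle a_1,u\rangle=-2s$ and $\langle a_2,u\rangle=-3s^2$. Both walls are released at $t=1$, with orders $2$ and $3$.

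In the left layer, $(\theta_1,\theta_2)=(\frac43,\frac53)$ at $\kappa=\frac13$. The first wall then pushes alone, which gives $(\frac32,\frac53+\frac\mu6)$ at $\kappa=\frac12$. In the right layer, the second wall restores $\theta_2\ge\frac53$ if necessary. Hence the depths of $z(1^+)$ are

$$\Big(\frac32,\ \frac53+\frac\mu6\Big)\ \text{ if }\mu\ge0,\qquad \Big(\frac32-\frac{\mu^2}6,\ \frac53\Big)\ \text{ if }\mu<0 .$$

**Example 4.3.** The remainder in Theorem 3.1 is sharp. Let $n=r\ge2$, $f=0$, $x_0=0$ and $T=2$. With $(\mathbf e_j)$ the standard basis, put

$$a_i:=\mathbf e_1+\dots+\mathbf e_i,\qquad \pi(t):=-\min\{t,1\}\sum_ia_i,$$

$$\psi_i(t,x):=\langle a_i,x-\pi(t)\rangle+\|x-\pi(t)\|^2 .$$

Thus $C(t)$ is an intersection of $r$ balls that moves and then stops. The solution is $x=\pi$. All walls are loaded before time $1$ and idle afterwards. Writing $\ell_j$ for the $j$-fold logarithm, we claim that, for any starting point as in (H4),

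$$\gamma\big(x_\gamma(2)-x(2)\big)=-\big(2\ln\gamma,\ \ell_2(\gamma),\ \dots,\ \ell_r(\gamma)\big)+O(1).$$

Theorem 3.2, applied on $[0,1]$, gives $w(1)=-L\mathbf e_1+O(1)$. On $[1,2]$ put $\tau:=\tau_0+\gamma(t-1)$, where $\ell_r(\tau_0)=2$, and

$$v:=-L\mathbf e_1-\sum_j\ell_j(\tau)\mathbf e_j.$$

Then $E_i:=\gamma^2e^{\langle a_i,v\rangle}=\gamma\ell_i'(\tau)$. Moreover $\dot v=-\sum_i\nu_ia_i$, with $\nu_r=E_r$ and $\nu_i=(1-1/\ell_i(\tau))E_i$ for $i<r$. Since $E_i/2\le\nu_i\le E_i$ and $\int_1^2E_i=O(L)$, Proposition 5.4 with $\delta=1$ gives $w-v=O(1)$, which proves the claim.

**Remark 4.4.** If the walls are merely Lipschitz in time, the limit $z$ need not exist. Take $\psi=x-\omega(|t-1|)$, $f=0$ and $x_\gamma(0)=x_0=0$, with $\omega$ convex, Lipschitz, increasing and $\omega(0)=0$. Direct integration gives

$$e^{-w(2)}=1+2\gamma^2\int_0^1e^{-\gamma\omega(s)}ds\asymp\gamma^2\omega^{-1}(1/\gamma).$$

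So $w(2)/L$ has no limit if $\ln\omega(s)/\ln s$ oscillates between $2$ and $3$ as $s\to0$.

## 5 Proof of the Main Results

### 5.1 Preparatory Results

**Lemma 5.1.** *Let $K_*:=\{Z:\theta_i(t_*,Z)\ge1,\ i\in I(t_*)\}$. For $R$ large, a left layer started in $K(t_*^-)$ is well defined and ends in $K_*$, and a right layer started in $K_*$ is well defined and ends in $K(t_*^+)$. The range and the endpoint of $Z$ do not depend on $R$.*

*Proof.* The constraints at the two ends of a layer are those stated. We must check that each stage ends at a point admissible for the next.

On the left, a drift reaching $\kappa=1/p$ leaves the loaded walls of order $p$ at depth $1+(p-1)/p=2-1/p$. Their constraints in the pause are therefore active, and $Q$ is a normal vector. The constraints of the free walls of order $p$ are slack for large $\sigma$. So $Z$ is admissible, and it rests until $\sigma$ falls below a value independent of $R$. At $\sigma=0$ the constraints are those that begin the next drift.

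On the right, a pause begins with the constraints that end the preceding drift. Let it run for all $\sigma\ge0$, and choose $q$ at which all constraints of $K(\kappa,0)$ are equalities. Then $q\in K(\kappa,\sigma)$ and $\langle Q,Z-q\rangle\le0$, so $\|Z-q\|$ does not increase. Hence the constraints of the free walls of order $p$ are slack beyond some $\sigma_0$.

For $\sigma>\sigma_0$ only fixed constraints act, so $Z'\perp Q-Z'$ and $\langle Q,Z\rangle'=\|Z'\|^2$ a.e. While a loaded wall $i$ of order $p$ is slack, $Z'$ equals $c_ia_i$ plus a combination of the other $a_j$, so $\|Z'\|\ge\eta$. As $Z$ is bounded, there is a $\sigma\ge\sigma_0$ at which all loaded walls of order $p$ are active. From then on $Z$ rests, by uniqueness, at a point admissible for the next drift. ∎

The next lemma uses a Lyapunov function of the kind familiar from proofs that polyhedral Skorokhod maps are Lipschitz [4, 6].

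**Lemma 5.2.** *Let $b_i\colon[t',t'']\to\mathbb R^n$, $i\in I$, be bounded, Lipschitz and uniformly linearly independent, and let $\delta>0$. Suppose that $X$ is absolutely continuous and that, a.e.,*

$$\Big\|\dot X+\sum_im_ib_i\Big\|\le M\|X\|+h,\qquad m_i\langle b_i,X\rangle\ge0\ \text{ whenever }|\langle b_i,X\rangle|>\delta .$$

*Then $\sup\|X\|\le M'\big(\|X(t')\|+\delta+\int h\big)$, where $M'$ depends only on $M$, $T$, $|I|$ and the bounds on the $b_i$.*

*Proof.* For $J\subset I$ let $P_J(t)$ be the orthogonal projection onto $\{b_j:j\in J\}^\perp$. It is Lipschitz in $t$. Choose $\Lambda$ with $\|b_i\|\le\Lambda$ and $\|P_Jb_i\|\ge1/\Lambda$ for $i\notin J$. Define

$$q_0:=0,\qquad q_{j+1}:=q_j+\Lambda^2(\Lambda\sqrt{q_j}+2)^2,\qquad W:=\max_{J\subset I}\big(\|P_JX\|^2+q_{|J|}\delta^2\big).$$

Let $J$ attain the maximum, with $j:=|J|$, and let $i\notin J$. Comparing $J$ with $\emptyset$ and with $J\cup\{i\}$ gives

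$$\|X-P_JX\|^2\le q_j\delta^2,\qquad \frac{\langle b_i,P_JX\rangle^2}{\|P_Jb_i\|^2}\ge(q_{j+1}-q_j)\delta^2 .$$

Thus $|\langle b_i,P_JX\rangle|\ge|\langle b_i,X-P_JX\rangle|+2\delta$. So $\langle b_i,X\rangle$ has the sign of $\langle b_i,P_JX\rangle$ and modulus greater than $\delta$, whence $m_i\langle b_i,P_JX\rangle\ge0$. For $i\in J$ this product is zero.

Almost everywhere, $\dot W$ is the derivative of a maximizing term. Since $\|X\|^2\le W$, we obtain $\dot W\le M''W+2h\sqrt W$, and Gronwall's lemma concludes. ∎

Let $T_\gamma\le T$ be the largest time up to which $x_\gamma$ exists and $\|w\|\le L^2$. Put

$$\xi_i^\gamma:=\gamma e^{\gamma\psi_i(t,x_\gamma)},\qquad b_i:=\nabla_x\psi_i(t,x_\gamma),\qquad E_i(t,v):=\gamma^2e^{\langle a_i(t),v\rangle-\gamma d_i(t)} .$$

On $[0,T_\gamma]$, Taylor's formula gives $b_i-a_i=O(\|w\|/\gamma)$ and

$$\dot w=Aw-\gamma\sum_i(\xi^\gamma_i-\xi_i)b_i+O(\|w\|^2/\gamma),\qquad \gamma\xi_i^\gamma=E_i(t,w)\,e^{O(\|w\|^2/\gamma)}.\tag{6}$$

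**Lemma 5.3.** *On $[0,T_\gamma]$ the $\xi_i^\gamma$ are bounded, and the $b_i$ are Lipschitz, uniformly in $\gamma$.*

*Proof.* By (H2) and compactness, there is $\eta>0$ such that the $b_i(t)$ with $d_i(t)\le\eta$ are uniformly independent. The other walls have $\xi_i^\gamma\le1$. Hence $S:=\sum_i\xi_i^\gamma$ satisfies

$$\frac{\dot S}\gamma=\sum_i\xi_i^\gamma\big(\partial_t\psi_i+\langle b_i,F\rangle\big)-\Big\|\sum_i\xi_i^\gamma b_i\Big\|^2\le M+MS-\frac{S^2}M .$$

By (H4), $S(0)=O(1)$. So $S$, and with it $\dot x_\gamma$, is bounded. ∎

### 5.2 Key Result

The following proposition says that a curve is close to $w$ as soon as it gets the logarithms of the reaction forces approximately right.

**Proposition 5.4.** *Let $[t',t'']\subset[0,T_\gamma]$ and $1\le\delta\le L$. Let $v=O(L)$ be absolutely continuous on this interval, with*

$$\dot v=Av-\sum_i(\nu_i-\gamma\xi_i)a_i(t)+h,\qquad \int|\nu_i-\gamma\xi_i|=O(L),\qquad\int\|h\|=O(1),\tag{7}$$

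*and suppose that, for every $i$,*

$$\int\operatorname{dist}\big(\nu_i,\,[e^{-\delta}E_i(t,v),\,e^{\delta}E_i(t,v)]\big)\,dt=O(1).\tag{8}$$

*Then $\sup\|w-v\|=O\big(\|w(t')-v(t')\|+\delta\big)$.*

*Proof.* Divide $[0,T]$, independently of $\gamma$, into finitely many closed intervals, each having a set $I$ such that the $a_i$, $i\in I$, are independent and the other $d_i$ are positive. It suffices to work within one of them.

Write $\nu_i=e^{\delta_i}E_i(t,v)+\varepsilon_i$ with $|\delta_i|\le\delta$ and $\int|\varepsilon_i|=O(1)$. Put $X:=w-v$ and $m_i:=\gamma\xi_i^\gamma-e^{\delta_i}E_i(t,v)$. By (6) and (7),

$$\dot X=AX-\sum_im_ib_i+\sum_i\varepsilon_ib_i+\sum_i(\nu_i-\gamma\xi_i)(a_i-b_i)-h+O(L^4/\gamma).$$

The last four terms are $O(1)$ in $L^1$ norm, and $m_i$ is exponentially small for $i\notin I$. By (6), $m_i$ has the sign of $\langle b_i,X\rangle-\delta_i+O(L^4/\gamma)$. Lemma 5.2 therefore applies with $\delta+1$ in place of $\delta$. ∎

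### 5.3 Proof of Theorem 3.1

We define $v$ on finitely many pieces. Let $s$ be the distance to the nearest event $t_*$.

- For $s\ge1/L$, put $v:=Lz(t)$.
- For $s\le1/\gamma$, put $v:=Lz(t_*)$.
- For each critical value $1/p$ of the relevant side, on the interval $1\le\gamma s^p\le RL$, put $v:=LZ$, with $Z$ evaluated in that pause at $\sigma=\gamma s^p/L$.
- On the remaining intervals, put $v:=LZ$, with $Z$ evaluated in a drift at the $\kappa$ for which $s=\gamma^{-\kappa}$.

These pieces traverse the arcs and layers in the prescribed order. They omit only parameter intervals of length $O(\ln L/L)$. Since $z$ and $Z$ are Lipschitz, $v$ jumps by $O(\ln L)$ between consecutive pieces. Also $v=O(L)$ and $w(0)-v(0)=y_0$.

We verify (7) and (8) on each piece, with $e^\delta=L^c$ for a large $c\ge2$. We abbreviate $E_i(t,v)$ to $E_i$.

*Arcs.* Write $\dot z=Az-\sum_in_ia_i$ with bounded multipliers $n_i$, and take $\nu_i:=\gamma\xi_i+Ln_i$ and $h:=0$. A loaded wall has $E_i=\gamma$, and its multiplier $\xi_i$ is bounded and exceeds a negative power of $L$. An idle wall has $E_i\le1$ and $0\le\nu_i\le ML$, with $E_i=1$ whenever $\nu_i>0$. A free wall has $\nu_i=0$ and $E_i\le1$, because $d_i$ exceeds a negative power of $L$. In every case the distance in (8) is at most $1$.

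*The piece $s\le1/\gamma$.* Take $\nu_i:=\gamma\xi_i$ and $h:=-Av$. Since $z(t_*)\in K_*$, both $\nu_i$ and $E_i$ are $O(\gamma)$, so (8) holds.

*Drifts and pauses.* Write $Z'=Q-\sum_in_ia_i(t_*)$ with bounded multipliers, where $n_i=0$ for unconstrained walls. Then $\dot v=\omega Z'$, with $\omega=1/s$ in a drift and $\omega=p\gamma s^{p-1}$ in a pause. In both cases

$$\omega=O(L/s),\qquad\int\omega\,dt=O(L),\qquad\gamma^{-\kappa}\le s\le RL\gamma^{-\kappa}.\tag{9}$$

Take $\nu_i:=\gamma\xi_i+\omega(n_i-c_i)$ for the loaded walls with $p_i\kappa=1$, and $\nu_i:=\gamma\xi_i+\omega n_i$ for all others. Then $h=O(L+s\omega)=O(L)$ on an interval of length at most $1/L$, which gives (7). Since $\|a_i(t)-a_i(t_*)\|\,\|v\|=O(1)$, we have

$$E_i\asymp\gamma^{2-\theta_i(Z)}e^{-\gamma d_i}.$$

Condition (8) is immediate for $i\notin I(t_*)$. For the other walls we distinguish three cases. Note that $p_i\kappa<1$ implies $\gamma s^{p_i}\ge RL$ in a drift, and $\gamma s^{p_i}\ge\gamma^{\eta}$ in a pause.

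*Case 1: $p_i\kappa<1$ and $i$ is free.* Here $\nu_i=0$ and $\gamma d_i\ge c_iRL/2$. The range of $Z$ does not depend on $R$, so we may fix $R$ so large that $E_i=O(1)$.

*Case 2: $p_i\kappa<1$ and $i$ is loaded.* Here $\omega=o(\gamma\xi_i)$, so $\nu_i\asymp\gamma s^{p_i-1}$. The equality constraint gives $E_i\asymp\gamma^{1-(p_i-1)\kappa}$. By (9), the distance in (8) vanishes for $c$ large.

*Case 3: $p_i\kappa\ge1$.* Let $\zeta_i\ge0$ be the slack in the constraint on $\theta_i$, so that $n_i\ge0$ and $n_i\zeta_i=0$. By (2), $\gamma d_i=c_i\sigma L+O(1)$ if $i$ is free and $p_i\kappa=1$, and $\gamma d_i=O(1)$ otherwise. Hence $E_i\asymp\gamma^{\kappa-\zeta_i}$.

Next, $\int|\nu_i-\omega n_i|\,dt=O(1)$. Indeed, the integrand is zero unless $i$ is loaded. It is $O(\gamma s^{p_i})=O(L)$ if $p_i\kappa=1$. If $p_i\kappa>1$, the integral is $O(\max\gamma s^{p_i})=O(1)$.

Finally, (9) and complementarity give $0\le\omega n_i\le L^cE_i$. So the distance from $\omega n_i$ to the interval in (8) is at most $L^{-c}E_i=O(L^{1-c}/s)$. As $s\ge1/\gamma$, its integral is $O(L^{2-c})=O(1)$.

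Applying Proposition 5.4 to the pieces in turn, we obtain

$$\sup_{[0,T_\gamma]}\|w-v\|=O(\ln L).\tag{10}$$

In particular $w=O(L)$, so $T_\gamma=T$. The theorem follows from (10) and the definition of $v$. ∎

### 5.4 Proof of Theorem 3.2

Put $\phi_i:=\ln\xi_i^\gamma$. Along $x$, let $G(t)$ be the Gram matrix of the $a_i$, and let $\beta_i:=\partial_t\psi_i+\langle a_i,F\rangle$. Since $w=O(L)$ and $\xi^\gamma$ is bounded,

$$\phi_i+\gamma d_i=L+\langle a_i,w\rangle+O(L^2/\gamma),\tag{11}$$

$$\dot\phi=\gamma(\beta-Ge^{\phi})+O(L),\qquad-\dot d=\beta-G\xi,\tag{12}$$

where $e^\phi$ is taken componentwise.

Give each event the *window* $|t-t_*|\le s_*:=L^3\gamma^{-1/p}$, where $p$ is the order of the lift-off, and $p=1$ for the other events. At distance at least $s_*/2$ from each event, every free wall has $\gamma d_i\ge\eta L^3$, so $\xi_i^\gamma=O(\gamma^{-2})$. The same holds near $t_*$ for $i\notin I(t_*)$.

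Call a quantity *affine* if it equals $\alpha L+\alpha'+\tilde O(\gamma^{-1/\bar p})$ with $\alpha,\alpha'$ independent of $\gamma$. We show by induction over the events that $w$ is affine at the right end of each window and at each fixed time of the following arc. By Theorem 3.1, the coefficient of $L$ must then be $z$. The induction starts from $w(0)=z_0L+y_0$.

*Step 1: loaded walls.* Let $J$ be a set of walls loaded on $[t',t]$, with Lipschitz multipliers, and put $\rho:=(\phi_i-\ln\xi_i)_{i\in J}$. Suppose that, on this interval and for $i\in J$,

$$\xi_i\ge\lambda,\qquad L+\frac{|\dot\xi_i|}{\xi_i}+\gamma\sum_{l\notin J}|\xi_l^\gamma-\xi_l|\le B=o(\gamma\lambda),\qquad\gamma\lambda(t-t')\ge L^2 .$$

We claim that

$$\rho(t)=O\big(B/(\gamma\lambda)\big).\tag{13}$$

By (11), $\rho=O(L)$. By (12),

$$\dot\rho=-\gamma G_{JJ}\big(\xi_i(e^{\rho_i}-1)\big)_{i\in J}+O(B).$$

Hence $H:=\langle\rho,G_{JJ}^{-1}\rho\rangle^{1/2}$ satisfies

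$$\dot H\le-\eta\gamma\lambda\min\{H,1\}+MB.\tag{14}$$

So $H$ falls below $1$ within time $O(L/(\gamma\lambda))$ and then decays exponentially to the level (13).

For $t$ outside the windows, apply (13) on $[t-s/2,t]$, with $J$ the set of all loaded walls. On the half-arc before a lift-off of order $p$, take $\lambda\asymp s^{p-1}$ and $B=O(L/s)$, which gives $\rho=O(L/(\gamma s^p))$. Everywhere else, $\lambda\asymp1$ and $B=O(L)$ give $\rho=O(L/\gamma)$. Using an interval of fixed length, we see that the last bound also holds on the left of a switch or of $T$, up to the event itself. In particular, the integral of $\|\rho\|$ outside the windows is $\tilde O(\gamma^{-1/\bar p})$.

*Step 2: tangential components.* On an arc, let $P(t)$ be the orthogonal projection onto $\{a_i:i\in J\}^\perp$. Then $Pb_i=O(L/\gamma)$ for $i\in J$. Outside the windows, (6) and (11) give

$$\frac{d}{dt}(Pw)=(\dot P+PA)w+O\big(L\|\rho\|+L^2/\gamma\big),$$

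$$\langle a_i,w\rangle=-L+\ln\xi_i+\rho_i+O(L^2/\gamma),\qquad i\in J .$$

The second relation determines $w-Pw$. The first thus becomes a linear equation for $Pw$. Up to an $L^1$ error $\tilde O(\gamma^{-1/\bar p})$, its forcing is an affine function of $L$ with at worst logarithmic singularities in time. Hence, if $Pw$ is affine on leaving one window, it is affine at each fixed time of the arc and on entering the next window. This also gives the stated equations for $y$. On the last arc the argument extends up to $T$.

In a window, the projection of $w$ onto $\{a_i(t):i\in I(t_*)\}^\perp$ has derivative $O(L)$, by (6) and Lemma 5.3. It therefore changes by $O(Ls_*)$ and stays affine. For the walls loaded on the right, $\langle a_i,w(t_*+s_*)\rangle$ is affine by Step 1. It remains to treat the walls of $I(t_*)$ that are free on the right.

*Step 3: switches and impacts.* Restrict all vectors to $I(t_*)$, use the time $\tau:=\gamma(t-t_*)$, and freeze $\beta$ and $G$ at $t_*^+$. By (12), $\phi$ solves

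$$\Phi'=\beta-Ge^\Phi\tag{15}$$

with residual $\tilde O(1/\gamma)$ for $0\le\tau\le L^3$, and for $|\tau|\le L^3$ at an impact. Since the exponential is increasing, (15) is nonexpansive in the norm defined by $G^{-1}$. The distance between two approximate solutions grows by at most the integral of their residuals.

Let $\Phi^\pm(\tau)$ have components $\ln\xi_i(t_*^\pm)$ for the walls loaded on the corresponding side, and $-c_i^\pm|\tau|$ for the free ones. By the second identity in (12), $\Phi^+$ has residual $O(e^{-\eta\tau})$ for $\tau\ge0$.

Every solution $\Phi$ thus stays at bounded distance from $\Phi^+$. Consequently $e^{\Phi_i}$ decays exponentially for the free walls. The computation leading to (14) then shows that the loaded components converge exponentially to $\ln\xi_i(t_*^+)$. So $(\Phi-\Phi^+)'$ decays exponentially, and $\Phi-\Phi^+$ converges exponentially to a vector $\Phi^\infty$.

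At a switch, take the solution with $\Phi(0)=\ln\xi(t_*^-)$. By Step 1, $\phi-\Phi=\tilde O(1/\gamma)$ on $[0,L^3]$. For each released wall, (11) gives

$$L+\langle a_i,w(t_*+s_*)\rangle=\Phi_i^\infty+\tilde O(1/\gamma).$$

At an impact, $\Phi^-$ has residual $O(e^{-\eta|\tau|})$ for $\tau\le0$. The solutions that equal $\Phi^-$ at time $-S$ therefore form a Cauchy family as $S\to\infty$. Their limit $\Phi$ solves (15) on $\mathbb R$, and $\Phi-\Phi^-=O(e^{-\eta|\tau|})$ for $\tau\le0$. Let $l$ be the arriving wall and put

$$\tau_0:=\big(L+\langle a_l,w(t_*-s_*)\rangle\big)/c_l^- .$$

This number is $O(L)$, and it is affine by Steps 1 and 2. By (11) and Step 1, $\phi(\tau)=\Phi(\tau+\tau_0)+\tilde O(1/\gamma)$ at $\tau=-L^3$, hence also at $\tau=L^3$. For each wall free on the right we obtain

$$L+\langle a_i,w(t_*+s_*)\rangle=\Phi_i^\infty-c_i^+\tau_0+\tilde O(1/\gamma),$$

which is affine.

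*Step 4: lift-offs.* Let $J:=I(t_*)\setminus\{l\}$. In the left layer, $\theta_l(Z)=1+(p-1)\kappa$ until $\kappa=1/p$. After that, $Z$ rests throughout both layers. By (10), $\xi_l^\gamma=\tilde O(\gamma^{-1+1/p})=\tilde O(s_*)$ for $|t-t_*|\le2s_*$, and $\xi_l=O(s_*)$ there as well.

The multipliers $\xi_J$ are continuous at $t_*$, since both one-sided limits solve $G_{JJ}\xi_J=\beta_J$. So (13) applies on intervals of length $s_*$, with $\lambda\asymp1$ and $B=\tilde O(\gamma s_*)$. It gives $\rho=\tilde O(s_*)$ in the window.

Put

$$\alpha:=G_{JJ}^{-1}G_{Jl},\qquad k(t):=G_{ll}-G_{lJ}\alpha,\qquad\chi:=\phi_l+\gamma d_l-\langle\alpha,\rho\rangle .$$

Then $k(t_*)=k$, and (12) yields $\dot\chi=-\gamma k(t)(\xi_l^\gamma-\xi_l)+O(L)$. Hence $Y:=e^{-\chi}$ satisfies the linear equation

$$\dot Y=\gamma k(t)\,e^{-\gamma d_l+\langle\alpha,\rho\rangle}-\big(\gamma k(t)\xi_l+O(L)\big)Y .$$

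The initial value $Y(t_*-s_*)=e^{O(L)}$ is damped by a factor at most $e^{-\eta L^3}$. Variation of constants, (2), and the bound $\gamma s_*^{p+1}=\tilde O(s_*)$ give

$$\begin{aligned}Y(t_*+s_*)&=\big(1+\tilde O(s_*)\big)\,\gamma k\int_0^{s_*}\big(e^{-\gamma kc_l^-s^p}+e^{-\gamma c_l^+s^p}\big)\,ds\\&=\big(1+\tilde O(s_*)\big)\,\gamma^{1-1/p}\,k\,\Gamma(1+\tfrac1p)\big[(kc_l^-)^{-1/p}+(c_l^+)^{-1/p}\big].\end{aligned}$$

By (11), $-\langle a_l,w\rangle=L+\ln Y+\tilde O(s_*)$. This proves (5) and completes the induction.

The extrapolation formula follows because the weights $1,-4,4$ at $\gamma,2\gamma,4\gamma$ sum to $1$ and annihilate both $1/\gamma$ and $\ln\gamma/\gamma$. ∎

### 5.5 Proof of Corollary 3.3

Fix a minimizer and include the grid points among its events. For $u$ in a small ball of $\mathbb R^{mN}$ around it, follow the same sequence of smooth equations. Keep the switching times fixed, and define the impact and lift-off times as the nearby simple zeros of $d_l$ and $\xi_l$.

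The sign conditions of order $1$ are strict, so they persist. At a lift-off, $\xi_l=0$ makes the velocity continuous, so $d_l=\dot d_l=0$ there, and $\ddot d_l>0$ persists on the right. The resulting curve is therefore a regular solution of $(D)$.

The constants in the preceding proofs depend only on bounds for the data and their derivatives, the independence in (H2), the lengths of the arcs, the constants in (2), and lower bounds for the positive $\xi_i$ and $d_i$ away from their zeros. All of these are uniform on a smaller ball. Thus, uniformly there,

$$w(T;u)=z(T;u)L+y(T;u)+\tilde O(\gamma^{-1/2}).\tag{16}$$

The Jacobian of the right-hand side of $(D_\gamma)$ is

$$D_xf-\sum_i\xi_i^\gamma\nabla_x^2\psi_i-\gamma\sum_i\xi_i^\gamma b_ib_i^\top .$$

Its quadratic form is bounded above, by Lemma 5.3. So $x_\gamma(T;\cdot)$ and its limit are uniformly Lipschitz, and $w(T;\cdot)$ is $O(\gamma)$-Lipschitz. Using (16) at $\gamma=\|u-u'\|^{-2/3}$ and at twice this value, we find that $z(T;\cdot)$ and $y(T;\cdot)$ are Hölder continuous with exponent $1/4$.

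By (16), uniformly near the compact set of minimizers of $\mathcal J$,

$$\mathcal J_\gamma(u)=\mathcal J(u)+\gamma^{-1}\big\langle\nabla g(x(T;u)),\,z(T;u)L+y(T;u)\big\rangle+\tilde O(\gamma^{-3/2}).$$

Minimizers $u_\gamma$ of $\mathcal J_\gamma$ approach that set, by uniform convergence. Evaluating the expansion at $u_\gamma$ and at the minimizers of $\mathcal J$ gives the lower and upper bounds in (i).

In case (ii), the growth condition gives $\|u_\gamma-\bar u\|^c=O(L/\gamma)$. Hölder continuity then yields

$$\mathcal J_\gamma(\bar u)\ge\mathcal J_\gamma(u_\gamma)\ge\mathcal J_\gamma(\bar u)-O(\gamma^{-1-\varepsilon})$$

for some $\varepsilon>0$, which proves (ii). ∎

## 6 Conclusions

Along a trajectory with independent active gradients and finitely many contacts of finite order, the leading error of the exponential penalization is itself governed by sweeping processes. For regular trajectories, the first two terms of the error can be removed by extrapolation.

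Three questions remain open. We do not know whether, under (H1)–(H4), $\gamma(x_\gamma(t)-x(t))$ is always a finite combination of iterated logarithms plus a bounded term, as in Example 4.3. We have not treated linearly dependent active gradients. Finally, Corollary 3.3 keeps $N$ fixed, and an expansion of the optimal value that is uniform in $N$ would require control of the contact events of the optimal trajectories.
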